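# An error cascade in random neural networks with long-tailed self-couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ordinary chaotic system, better knowledge of the initial state always gives a better forecast. Here we prove that this can fail in large random networks of smooth rate units with heterogeneous self-couplings, a model introduced to explain slow cortical timescales. We assume Gaussian initial states and nonnegative self-couplings with finite variance and density $\exp(-s^{\beta+o(1)})$. The gain is any positive number, and the network size is sent to infinity first. If $\beta<\beta_c=0.227\ldots$, as for a lognormal distribution, two copies whose initial states differ by $\epsilon$ are separated at every positive time by a distance that does not vanish with $\epsilon$. If $\beta>\beta_c$, the distance vanishes, and we compute the exponent governing its decay. For every $\beta<1$, an error made at a fixed later time $t_w$ has size $\epsilon^{h(t/t_w)+o(1)}$ at time $t$, where $h$ is explicit and independent of the gain and the distribution. Linear error growth then breaks down exactly at $t=2t_w$.

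## I. Introduction

Many physical and biological systems amplify small errors. In most of them the growth is at most exponential, so that any forecast can be improved by a more precise measurement. Lorenz argued that systems with many scales may behave differently [1]. An error confined to ever smaller scales may reach the large scales in a time that stays finite. This is known as the real butterfly effect, or spontaneous stochasticity, and has been studied mainly in turbulence [2,3].

In neural circuits, the two behaviors have been associated with two kinds of signaling. Random networks of smooth rate units have a finite Lyapunov exponent [4,5]. In large networks of binary units the exponent is infinite, and an infinitesimal perturbation has a macroscopic effect [6–8].

Stern, Istrate and Mazzucato [9], building on Ref. [10], studied rate networks whose units represent neural clusters of different strengths. A strongly self-coupled unit is bistable and switches rarely, so a lognormal distribution of self-couplings yields a reservoir of long timescales. Such a unit also has a very short timescale, on which it falls from the barrier between its two states. What do these rare units do to the predictability of the whole network?

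We show that they pass errors from stronger to weaker clusters, amplifying them at each step. For the lognormal network with a Gaussian initial state, the cascade has infinitely many steps and completes them in an arbitrarily short time. Lorenz's effect thus occurs in the infinite network, although each unit is smooth and the self-couplings have finite moments of all orders. We locate the tail exponent at which the effect disappears, and we find an exact aging law for errors made after the start. The mean-field equations are derived from the finite network, and we make no assumption of chaos or stationarity.

## II. Two copies of a network with heterogeneous self-couplings

The network of Ref. [9] is

$$\dot x_i=-x_i+s_i\phi(x_i)+g\sum_{j=1}^N J_{ij}\phi(x_j),\qquad \phi=\tanh. \tag{1}$$

Here $g>0$, and the $J_{ij}$ are centered Gaussians of variance $1/N$. Throughout, the $s_i$ are drawn from a distribution $P$ on $[0,\infty)$ with finite second moment.

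Two copies $x^\pm$ share all couplings and start from the same state $z$. At a time $t_w\ge0$ they jump by $\pm\epsilon\xi$, where $0<\epsilon\le1/2$ and the $\xi_i$ are standard Gaussians. Values at a jump are taken after the jump. The $z_i$ are centered Gaussians, of variance $1$ if $t_w>0$ and $1-\epsilon^2$ if $t_w=0$. In the latter case the two initial states are standard Gaussian vectors with overlap $1-2\epsilon^2$. All the variables $J_{ij},s_i,z_i,\xi_i$ are independent.

For $a,a'\in\{+,-\}$ we define

$$C_N^{aa'}(t,t')=\frac1N\sum_i\phi(x_i^a(t))\phi(x_i^{a'}(t')),\qquad d_{N,\epsilon}(t)^2=\frac1N\sum_i\big[\phi(x_i^+(t))-\phi(x_i^-(t))\big]^2 .$$

The mean-field equations describe one unit with data $(s,z,\xi)$, started and displaced in the same way:

$$\dot x^\pm=-x^\pm+s\phi(x^\pm)+\eta^\pm, \tag{2}$$

$$\langle\eta^a(t)\eta^{a'}(t')\rangle=g^2C^{aa'}(t,t'),\qquad C^{aa'}(t,t')=\langle\phi(x^a(t))\phi(x^{a'}(t'))\rangle. \tag{3}$$

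The fields $\eta^\pm$ are centered, jointly Gaussian, independent of $(s,z,\xi)$, and equal before $t_w$.

**Proposition 1.** *Equations (2)–(3) have a unique solution $C$, and $C_N\to C$ in probability, uniformly on bounded time intervals. Moreover,*

$$C^{++}=C^{--},\qquad C^{+-}=C^{-+},\qquad Q:=C^{++}-C^{+-}\ge0\ \text{ pointwise}.$$

*If $t_w=0$, then $C^{++}$ does not depend on $\epsilon$, and $Q$ is nondecreasing in $\epsilon$.*

The proof is in Appendices A and B. Our object of study is the limiting distance

$$d_\epsilon(t)=\lim_{N\to\infty}d_{N,\epsilon}(t)=\sqrt{2Q(t,t)}.$$

For $t_w=0$, the further limit $d_0(t)=\lim_{\epsilon\to0}d_\epsilon(t)$ exists by monotonicity.

We say that $P$ has *tail exponent* $\beta\ge0$ if, for large $s$, it has a positive density $p$ with

$$\frac{\log\log(1/p(s))}{\log s}\to\beta .$$

Lognormal and power-law distributions have $\beta=0$, the exponential has $\beta=1$, and the half-Gaussian has $\beta=2$. We write $\bar P(S)=P(s>S)$ and $\ell=\log(1/\epsilon)$.

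## III. A threshold for predictability and an aging law

The maximum of $2q^\alpha(1-q)$ over $q\in[0,1]$ is attained at $q=\alpha/(1+\alpha)$, and it decreases strictly from $2$ to $0$ as $\alpha$ grows. We define $\alpha_c$ and $\beta_c$ by

$$\max_{0\le q\le1}2q^{\alpha_c}(1-q)=1,\qquad \beta_c=\frac{\alpha_c}{1+\alpha_c}. \tag{4}$$

Equivalently, $2\beta_c^{\beta_c/(1-\beta_c)}(1-\beta_c)=1$. Numerically, $\alpha_c\approx0.2938$ and $\beta_c\approx0.2271$.

**Theorem 1 (errors in the initial state).** *Let $t_w=0$, $g>0$, and let $P$ have tail exponent $\beta$.*

*(a) If $\beta<\beta_c$, then $d_0(t)>0$ for every $t>0$. As $t\to0$,*

$$d_0(t)=\exp\big(-t^{-\beta/(1-\beta)+o(1)}\big).$$

*If $\log s$ is Gaussian with variance $\sigma^2$, then more precisely $\log d_0(t)\sim-\log^2(1/t)/(2\sigma^2)$.*

*(b) If $\beta_c<\beta\le1$, then for fixed $t>0$ and $\epsilon\to0$,*

$$d_\epsilon(t)=\exp\big(-\ell^{\,\theta+o(1)}\big),\qquad \theta=\frac{\beta-\beta_c}{\beta(1-\beta_c)} .$$

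*(c) If $\beta>1$, then for fixed $t>0$ the ratio $d_\epsilon(t)/\epsilon$ stays between two positive constants.*

For later errors, set $h(1)=1$ and, for $R>1$,

$$h(R)=\min\Big\{1,\ \min_{n\ge1}\big[2(1-R^{-1/n})\big]^{-n}\Big\}. \tag{5}$$

Thus $h=1$ on $[1,2]$ and $h<1$ beyond. By (4), $h(R)\ge R^{-\alpha_c}$, with equality at $R=\beta_c^{-n}$.

**Theorem 2 (later errors).** *Let $g>0$, let $P$ have tail exponent $\beta<1$, and fix $t>t_w>0$. As $\epsilon\to0$,*

$$d_\epsilon(t)=\epsilon^{\,h(t/t_w)+o(1)} .$$

*The amplification $d_\epsilon(t)/\epsilon$ stays bounded if $t<2t_w$ and diverges if $t>2t_w$.*

A heuristic picture explains the exponents. Suppose that the error has size $r$ at time $u$. A unit with self-coupling $s$ is still within $r$ of its barrier with probability about $re^{-su}$. If $re^{s(t-u)}=1$, its two copies fall into opposite wells by time $t$. These units contribute about $p(s)e^{-st}$ to the squared error. When the factor $p(s)$ is negligible, the error is therefore mapped as

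$$r\ \longmapsto\ r^{1/[2(1-u/t)]}.$$

A step is useful only if $t>2u$. Equation (5) describes the best sequence of steps, and $\beta_c$ is the exponent beyond which the units needed at early times become too rare. The next three sections prove the theorems.

## IV. A single unit near its barrier

We fix a time horizon $T>t_w$. Positive constants $c,K$ may depend on $T,t_w,g,P$ and on auxiliary parameters, but not on $\epsilon$, on $s$, or on times in $[0,T]$. We write $d=d_\epsilon$ and $\|X\|_p=\langle|X|^p\rangle^{1/p}$.

Since $\langle s^2\rangle<\infty$, Eq. (2) gives $\|x^\pm\|_2,\|\dot x^\pm\|_2\le K$. The fields are therefore Lipschitz in mean square on each side of $t_w$, and their variance is at most $g^2$. Such Gaussian processes have continuous paths, and their suprema have Gaussian tails (the Dudley and Borell–TIS inequalities [11]). Hence $\eta_*=\max_\pm\sup_{[0,T]}|\eta^\pm|$ satisfies

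$$\Pr(\eta_*>R)\le Ke^{-cR^2}. \tag{6}$$

Consider now $\dot x=-x+s\phi(x)+\eta$ in a given field. Forward in time, solutions separate at exponential rate at most $s$. Backward in time, the flow is well behaved uniformly in $s$. Let $B_{u,t}(w;\eta)$ be the value at time $u\le t$ of the solution with $x(t)=w$, and put $\Lambda(v)=s\phi'(x(v))\ge0$. Then

$$\frac{\partial B_{u,t}}{\partial w}=e^{\int_u^t(1-\Lambda)},\qquad \frac{\delta B_{u,t}}{\delta\eta(v)}=-e^{\int_u^v(1-\Lambda)}\quad(u\le v\le t). \tag{7}$$

Both are at most $e^T$ in absolute value. Since the flow preserves order,

$$\phi(x(t))=\int\operatorname{sgn}\big[x(u)-B_{u,t}(w;\eta)\big]\,\pi(dw),\qquad \pi(dw)=\tfrac12\phi'(w)\,dw . \tag{8}$$

To describe the barrier, fix $\kappa\in(0,1/2]$. Choose $b\in(0,1/2]$ with $\phi'(2b)\ge1-\kappa/2$, and put $\gamma=\phi(b)/4$. Suppose that

$$s\ge s_0:=\max(2/\kappa,\,2b/\gamma),\qquad \sup|\eta|\le2\gamma s. \tag{9}$$

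In the region $b\le|x|\le\gamma s$, the unit then moves outward at speed at least $\gamma s$. We will use three facts, valid under (9).

- **(F1)** For $b\le\rho\le\gamma s$, a solution in $[-\rho,\rho]$ was in that interval at all earlier times.
- **(F2)** On $[-2b,2b]$ we have $s\phi'-1\ge(1-\kappa)s$, so solutions there separate at least at this rate.
- **(F3)** If $|x(u)|\ge b$, then $\int_u^T\Lambda\le1/\gamma+Ts\phi'(\gamma s)\le K$. Indeed, $|x|$ crosses $[b,\gamma s]$ at most once and then stays beyond it.

## V. The error cascade

To bound the error from below, we must exclude cancellations between errors that arrive at different times. We do this using the positivity of $Q$.

Let $\chi_u(t)=e^{-(t-u)}\mathbf 1\{t\ge u\}$, and define the filtered inputs

$$y^\pm(t)=e^{-t}z\pm\epsilon\xi\chi_{t_w}(t)+\int_0^te^{-(t-v)}\eta^\pm(v)\,dv .$$

A unit with filtered input $y$ has $x(t)=y(t)+sV_t[y]$, where $\dot V=-V+\phi(y+sV)$ and $V_0=0$. By comparison of scalar equations, $V_t$ and $\phi(x(t))$ are nondecreasing functionals of the path $y$. Adding $r\chi_u$ to $y$ makes the unit jump by $r$ at time $u$.

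Write $y^\pm=M\pm\Delta$ and $D(t)=\|\Delta(t)\|_2$. The symmetries in Proposition 1 make the Gaussian processes $M$ and $\Delta$ independent, and

$$\langle\Delta(t)\Delta(u)\rangle=\epsilon^2\chi_{t_w}(t)\chi_{t_w}(u)+\frac{g^2}2\int_0^t\!dv\int_0^u\!dv'\,e^{v+v'-t-u}Q(v,v'). \tag{10}$$

In particular,

$$D(t)^2=\epsilon^2\chi_{t_w}(t)^2+\frac{g^2}4\big\|V_t[y^+]-V_t[y^-]\big\|_2^2 . \tag{11}$$

Fix $u\ge t_w$, and set

$$\zeta=\Delta(u)/D(u),\qquad k(t)=\langle\Delta(t)\zeta\rangle,\qquad \Delta^\perp=\Delta-\zeta k,\qquad Y=M+\Delta^\perp .$$

**Lemma 1.** *For every bounded nondecreasing functional $F$, which may depend on $s$, and every $0\le r\le D(u)$,*

$$\|F[y^+]-F[y^-]\|_2\ge\tfrac16\,\|F[Y+r\chi_u]-F[Y-r\chi_u]\|_2 .$$

*Proof.* By (10) and $Q\ge0$, the function $e^tk(t)$ is nonnegative and nondecreasing. Since $k(u)=D(u)$, we have $k\ge r\chi_u$.

Let $H(\Delta)=F[M+\Delta]-F[M-\Delta]$. The variables $s,M,\zeta,\Delta^\perp$ are independent, so both $H(\zeta k+\Delta^\perp)$ and $H(\zeta k-\Delta^\perp)$ have the law of $F[y^+]-F[y^-]$. Their sum can be regrouped as

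$$\big(F[Y+\zeta k]-F[Y-\zeta k]\big)+\big(F[M-\Delta^\perp+\zeta k]-F[M-\Delta^\perp-\zeta k]\big).$$

On $\{\zeta\ge1\}$ the second bracket is nonnegative, and the first is at least $F[Y+r\chi_u]-F[Y-r\chi_u]$. The triangle inequality and $\frac12\Pr(\zeta\ge1)^{1/2}>\frac16$ finish the proof. ∎

The accumulated error thus acts at least as strongly as a single jump, up to a constant. As a first application, take $u=t$, $F=\phi(x(t))$ and $r=D(t)\le K$. Then $F[Y\pm r\chi_t]=\phi(X\pm r)$, where $X=Y(t)+sV_t[Y]$ has $\|X\|_2\le K$. Together with (11), this gives

$$d(t)\ge cD(t),\qquad D(t)\ge\epsilon e^{-T}\qquad(t_w\le t\le T). \tag{12}$$

**Lemma 2 (one step).** *Given $\kappa$, there is an $L_0$ with the following property. Let $t_w\le u<t\le T$, $L\ge L_0$ and $D(u)\ge e^{-L}$. Then*

$$D(t)^2\ge c\,S^{-2}e^{-St}P([S,S+1]),\qquad S=\frac{L}{(1-\kappa)(t-u)} .$$

*Proof.* The path $Y$ is obtained from $y^+$ by replacing $\xi$ and $\eta^+$ with

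$$\tilde\xi=\xi-\langle\xi\zeta\rangle\zeta,\qquad \tilde\eta=\eta^+-\langle\eta^+\zeta\rangle\zeta .$$

These are independent of $s$ and $z$. By (6), there is a constant $K_0$ such that $|\tilde\xi|\le K_0$ and $\sup|\tilde\eta|\le K_0$ with probability at least $1/2$. Condition on such values and on a value $s\in[S,S+1]$. Since $S\ge L_0/T$, a large $L_0$ ensures (9), $\gamma s\ge b+K_0$, and $r:=e^{-L}\le b/2$.

Let $x_*$ be the solution with field $\tilde\eta$ and jump $\epsilon\tilde\xi$ that ends at $x_*(t)=0$. By (F1), $|x_*|\le b$ on $[t_w,t]$, and its starting value satisfies $|z_*|\le b+K_0$. The event $|z-z_*|\le\frac r2e^{-su}$ therefore has probability at least $cre^{-su}\ge ce^{-St}$.

On this event, the unit driven by $Y$ is within $r/2$ of $x_*$ at time $u$. The units $x_\pm$ driven by $Y\pm r\chi_u$ then lie on opposite sides of $x_*$, each at distance at least $r/2$. By (F2), each distance grows at rate at least $(1-\kappa)s$ whenever it is at most $b$. At time $t$ each is at least $\min(b,\frac r2e^L)=b$. Hence

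$$s\big(V_t[Y+r\chi_u]-V_t[Y-r\chi_u]\big)=x_+(t)-x_-(t)-2r\chi_u(t)\ge b .$$

The claim follows from (11) and Lemma 1 with $F=V_t$. ∎

Fix $\beta'>\beta$ and $q\in(0,1)$. For $qt\ge t_w$ and $L$ above a constant, Lemma 2 and the tail assumption give

$$D(qt)\ge e^{-L}\quad\Longrightarrow\quad D(t)\ge\exp\Big[-\frac{L}{2(1-\kappa)(1-q)}-(L/t)^{\beta'}\Big]. \tag{13}$$

**Lower bounds in Theorem 1.** For $\beta\ge1$, Eq. (12) suffices. For $\beta<1$, choose $\beta'\in(\beta,1)$ and put $\alpha'=\beta'/(1-\beta')$. Choose $0<\alpha\le\alpha'$ with $\alpha<\alpha_c$, and take $q=\beta_c$.

By (4), $1/[2(1-q)]=q^{\alpha_c}<q^\alpha$. For small $\kappa$, Eq. (13) thus provides a constant $A$ such that

$$L\ge At^{-\alpha'}\ \text{ and }\ D(qt)\ge e^{-L}\quad\Longrightarrow\quad D(t)\ge e^{-q^\alpha L}. \tag{14}$$

Define $t_1$ by $At_1^{-\alpha'}=\ell+T$, and let $L(t)=(\ell+T)(t_1/t)^\alpha$. For $t\le t_1$, Eq. (12) gives $D(t)\ge e^{-L(t)}$. For $t>t_1$ we have $L(qt)\ge At^{-\alpha'}$, so (14) carries this bound from $qt$ to $t$. By induction it holds on all of $(0,T]$, and

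$$d(t)\ge c\exp\big[-A^{\alpha/\alpha'}(\ell+T)^{1-\alpha/\alpha'}\,t^{-\alpha}\big]. \tag{15}$$

If $\beta<\beta_c$, we may take $\beta'<\beta_c$ and $\alpha=\alpha'$. The right side of (15) is then independent of $\epsilon$, which proves $d_0(t)>0$. Letting $\beta'\downarrow\beta$ gives the short-time lower bound in (a). In case (b), we let $\alpha\uparrow\alpha_c$ and $\beta'\downarrow\beta$, so that $1-\alpha/\alpha'\to\theta$.

For the lognormal distribution, take instead $L(t)=A\log^2(1/t)$ with any $A>1/(2\sigma^2)$. Choose $\kappa$ and $q$ so small that

$$\frac{A}{(1-\kappa)(1-q)}+\frac1{2\sigma^2}<2A .$$

Apply Lemma 2 with $u=qt$ and $L=L(qt)$. As $t\to0$, we have $\log S\sim\log(1/t)$ and $-\log P([S,S+1])\sim\log^2(1/t)/(2\sigma^2)$. So the bound $D\ge e^{-L}$ passes from $qt$ to $t$ for all $t$ below some $t_0$ independent of $\epsilon$. It holds near $t=0$ by (12), and hence on $(0,t_0]$.

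**Lower bound in Theorem 2.** Start from $D(t_w)=\epsilon$, and apply (13) $n$ times with $q=(t_w/t)^{1/n}$ and $\beta'<1$. The last term in (13) is $o(\ell)$ at each step. Let $\epsilon\to0$, then $\kappa\to0$, and optimize over $n$. Together with (12), this gives $d(t)\ge\epsilon^{h(t/t_w)+o(1)}$.

## VI. Maximal speed of the cascade

We now show that no other route amplifies errors faster. Define

$$m(t)=\epsilon+\int_{t_w}^td(v)\,dv,\qquad f_\mu(q)=\min\Big\{1,\frac{1-\mu}{2(1-q)}\Big\},\qquad f_\mu(1)=1 .$$

**Lemma 3.** *For each $\mu\in(0,1/2]$ and all $t\in(t_w,T]$,*

$$d(t)\le K\max_{t_w\le u\le t}m(u)^{f_\mu(u/t)} .$$

*Moreover, the mean squared output difference of the units with any given $s$ is at most $Km(t)$.*

*Proof.* Put $\kappa=\mu/2$ and fix $s$. Consider two units with the same $z$, the same field before a time $u<t$, and no earlier jump. Either one of them jumps by $\pm A$ at $u$, or their fields differ by $A$ in $L^1[u,t]$. Assume that $A$ and the fields are independent of $z$, that the fields are bounded by $\eta_*$, and that $\|A\|_4\le K$.

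Given the inputs, the difference of the outputs at time $t$ is a function $G(X)$ of the common state $X$ just before $u$. The forward growth bound and Eqs. (7)–(8) give

$$|G|\le\min(2,Ae^{s(t-u)})\le2A^\vartheta e^{\vartheta s(t-u)},\qquad \int|G(X)|\,dX\le2e^TA, \tag{16}$$

for every $\vartheta\in[0,1]$. By (7), the density of $X$ given the inputs is at most $e^T$.

If $s\ge s_0$ and $\eta_*\le2\gamma s$, two improvements hold. First, by (F1), (F2) and (7), the density of $X$ on $[-2b,2b]$ is at most $e^{-(1-\kappa)su}$. Second, $|G(X)|\le KA$ for $|X|>2b$. This is trivial for a jump with $A>b$. In all other cases, (F3) applies along the linear interpolation between the two inputs and bounds the linear response by a constant.

Choose $\vartheta=\min\{1,(1-\kappa)u/(t-u)\}$, so that the small density offsets the exponential in (16). Averaging over $z$ gives

$$\langle G^2\rangle_z\le KA^2+KA^{1+\vartheta}\big(1+e^{sT}\mathbf 1\{s<s_0\ \text{or}\ \eta_*>2\gamma s\}\big).$$

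We average over the inputs using (6) and the Cauchy–Schwarz inequality. Since $(1+\vartheta)/2\ge f_\kappa(u/t)$, we obtain, uniformly in $s$,

$$\|G\|_2\le K\|A\|_4^{(1+\vartheta)/2}\le K\|A\|_4^{f_\kappa(u/t)}. \tag{17}$$

Now divide $[t_w,t]$ into $n$ equal intervals $[u_j,u_{j+1}]$. For $n$ large, depending only on $\mu$, we have $f_\kappa(u_j/t)\ge f_\mu(u_{j+1}/t)$. We turn $x^+$ into $x^-$ by removing its jump, replacing $\eta^+$ with $\eta^-$ on one interval at a time, and inserting the opposite jump.

The two jump steps have $\|A\|_4\le K\epsilon=Km(t_w)$. Since $\eta^+-\eta^-$ is Gaussian with standard deviation $gd$, the step on the $j$th interval has $\|A\|_4\le Km(u_{j+1})$. Summing (17) proves the first claim. The second follows from the same sum and $(1+\vartheta)/2\ge1/2$. ∎

**Lemma 4.** *Let $t_1>0$ and $t_w\le t_1<T$. Let $L>0$ be continuous on $[t_1,T]$, with $t^\nu L(t)$ nonincreasing for some $\nu>0$. Suppose that:*

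1. *$m(t_1)<e^{-L(t_1)}$, and $m(u)^{1/4}\le e^{-L(t_1)}$ for $t_w\le u<t_1$;*
2. *$f_\mu(u/t)L(u)\ge L(t)$ for $t_1\le u\le t\le T$.*

*If $L(T)$ exceeds a constant independent of $\epsilon$ and $t_1$, then $d(t)\le Ke^{-L(t)}$ on $(t_1,T]$.*

*Proof.* As long as $m\le e^{-L}$ on $[t_1,t]$, Lemma 3 and $f_\mu\ge1/4$ give $m'(t)=d(t)\le Ke^{-L(t)}$. Suppose that $m$ first reaches $e^{-L}$ at time $t$. Then $m(u)\le\exp[-L(t)(t/u)^\nu]$ for $u\in[t_1,t]$, with equality at $u=t$. Hence $m'(t)\ge\nu L(t)e^{-L(t)}/t$, which is impossible if $\nu L(T)>KT$. ∎

**Upper bounds in Theorem 1.** Since $s$ is independent of $\xi$ and of the fields, the forward growth bound gives

$$d(t)\le2\epsilon\|e^{st}\|_2+g\int_0^t\|e^{s(t-v)}\|_2\,d(v)\,dv .$$

For $\beta>1$ these norms are finite, and Gronwall's inequality proves (c).

In general we use this estimate only for the units with $s\le S$. By Lemma 3, the others add at most $[K\bar P(S)m(t)]^{1/2}\le K[\bar P(S)+m(t)]$ to $d(t)$. Gronwall's inequality for $e^{-St}d(t)$ then yields

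$$d(t)\le Ke^{St}\big[\epsilon+\bar P(S)\big], \tag{18}$$

with $K$ independent of $S$.

For $0<\beta''<\beta\le1$, put $\alpha''=\beta''/(1-\beta'')$. We have $\bar P(S)\le\exp(-S^{\beta''})$ for large $S$. In case (a), let $\epsilon\to0$ and take $S=(2t)^{-1/(1-\beta'')}$. For small $t$ this gives $d_0(t)\le K\exp[-\frac12(2t)^{-\alpha''}]$. If $\beta=0$, take $S=1/t$, which gives $d_0(t)\le K\bar P(1/t)$. These bounds match those of Sec. V, including the lognormal one, and complete (a).

In case (b), choose $\beta_c<\beta''<\beta$ and $\alpha_c<\alpha<\alpha''$. Set

$$S=\ell^{1/\beta''},\qquad t_1=\frac{\ell}{2S}=\tfrac12\ell^{-1/\alpha''},\qquad L(t)=\frac{\ell}{12}\Big(\frac{t_1}t\Big)^\alpha .$$

For small $\epsilon$, Eq. (18) gives $m(t_1)\le\epsilon^{1/3}$, so condition 1 of Lemma 4 holds. Since $\alpha>\alpha_c$, we can choose $\mu$ with $2q^\alpha(1-q)\le1-\mu$ for all $q$. Then $f_\mu(q)\ge q^\alpha$, which is condition 2. Finally, $L(T)\to\infty$. Lemma 4 gives

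$$d(t)\le K\exp\big(-c\,\ell^{1-\alpha/\alpha''}\big).$$

Letting $\alpha\downarrow\alpha_c$ and $\beta''\uparrow\beta$ completes the proof of Theorem 1. ∎

**Upper bounds in Theorem 2.** Only the terms with $n\le\log_2R$ matter in (5), so $h$ is continuous and nonincreasing. It also satisfies

$$h(R)\le f_0(q)\,h(qR)\qquad(1/R\le q\le1). \tag{19}$$

If $f_0(q)=1$, this is monotonicity. If $f_0(q)<1=h(qR)$, use the term $n=1$ of $h(R)$. Otherwise $h(qR)$ equals its $n$th term for some $n$. Convexity of $v\mapsto-\log(1-e^{-v})$ then shows that the right side is at least the $(n+1)$th term of $h(R)$.

For $\nu\in(0,1)$, take $t_1=t_w$ and

$$L(t)=(1-\nu)\,\ell\,h(t/t_w)\,(t_w/t)^\nu .$$

Condition 1 holds because $m(t_w)=\epsilon$. Choose $\mu$ with $(1-\mu)(4/3)^\nu\ge1$. Since $f_\mu=1$ on $[3/4,1]$, we have $f_\mu(q)q^{-\nu}\ge f_0(q)$ for all $q$, and (19) gives condition 2. Lemma 4 with $\nu\to0$ yields $d(t)\le\epsilon^{h(t/t_w)-o(1)}$.

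If $T<2t_w$, choose $\mu$ with $f_\mu(t_w/T)=1$. Lemma 3 then reads $d\le Km$, so $d\le K\epsilon$. For $t>2t_w$, the amplification diverges because $h(t/t_w)<1$. This completes the proof of Theorem 2. ∎

## VII. Discussion

Long-tailed self-couplings were introduced to make a network slow. We found that the same units can make it unpredictable at arbitrarily short times. The correlation function of a single copy remains deterministic and does not depend on $\epsilon$. What is lost, for $\beta<\beta_c$, is the ability to say which trajectory a positive fraction of the units will follow.

The closest earlier results concern binary networks. There, an input error $r$ flips a fraction of order $r$ of the units and produces an output error of order $\sqrt r$. This mechanism goes back to van Vreeswijk and Sompolinsky [6] and was developed in a two-copy theory by Keup et al. [7]. Bauer et al. [8] identified the resulting jump of the output overlap, at unit input overlap, as a signature of discrete signaling. Theorem 1(a) gives such a jump, of size $d_0(t)^2/2$, in a noiseless rate network. A smooth unit can produce the square root only after a delay, and only if it has stayed near its barrier. These two costs give rise to the threshold and the aging law.

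The picture of infinitely many steps with summable durations is Lorenz's [1], and it has been made rigorous in specially constructed multiscale models [12]. Here the scales are supplied by the distribution of cluster strengths. Zenari et al. [13] recently traced effective self-couplings to approximately lognormal degrees in partially symmetric networks. Our proofs do not cover that model, but it is a natural place to look for the same cascade.

The rigorous mean-field limits that we know of assume either noise [14,15] or a uniformly Lipschitz drift [16]. Proposition 1 needs neither. Truncating the self-couplings would not be enough to derive it, since the truncation is itself an error that the cascade could amplify.

Our results have several limitations. The limit $N\to\infty$ must come first, because a finite network has a smooth flow. The effect relies on very rare units, and $d_0(t)$ may be numerically small. We do not decide the borderline case $\beta=\beta_c$. Finally, all times are fixed as $\epsilon\to0$, and the cascade uses units that have remained near their barriers since the start. The predictability of the stationary state, where a unit reaches its barrier only by switching, remains open.

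## Appendix A: Mean-field theory for two copies

Let $\mathcal C$ be the set of covariance kernels bounded by $1$ whose two components agree before $t_w$ and are $K_1$-Lipschitz in mean square on each side of $t_w$. For $C\in\mathcal C$, let $\mathcal TC$ be the output correlation of (2) in Gaussian fields of covariance $g^2C$. For large $K_1$, the bound $\|\dot x^\pm\|_2\le K$ shows that $\mathcal T$ maps $\mathcal C$ to itself and that every solution lies in $\mathcal C$. The set $\mathcal C$ is closed under uniform limits. Constants in the appendices may depend on $\epsilon$.

*Regularity.* Call a function of the fields and of real variables *regular* if its first two derivatives are bounded uniformly in $s$, with the fields measured in $L^1$.

The backward flow is regular. Its first variations $X_1,X_2$ are bounded by (7). Since $|\phi''|\le2\phi'$, its second variation is at most

$$2e^T\sup|X_1X_2|\int_u^t\Lambda(v)e^{-\int_u^v\Lambda}\,dv\le2e^T\sup|X_1X_2| .$$

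A fixed jump only inserts a translation. So, given $\xi$ and the field, the distribution function $F_t(w)=\Pr_z(x(t)\le w)$ is regular, being a Gaussian distribution function composed with the backward flow.

We claim that

$$\Gamma(\eta^+,\eta^-)=\big\langle\phi(x^a(t))\phi(x^{a'}(t'))\big\rangle_{z,\xi}$$

is regular on pairs of fields that agree before $t_w$. By (8), it is an average over $w,w'\sim\pi$ and over $\xi$ of

$$\big\langle\operatorname{sgn}[x^a(t)-w]\operatorname{sgn}[x^{a'}(t')-w']\big\rangle_z=1-2|f| .$$

We may assume $t\le t'$. There are two cases.

- If $a=a'$ or $t<t_w$, both factors belong to one copy, and $f=F_t(w)-F_t(B_{t,t'}(w'))$. As a function of $w$, it changes sign only at $B_{t,t'}(w')$.
- Otherwise take $a=+$ and $a'=-$, the other case being symmetric. Then $f=F(B^+-\epsilon\xi)-F(B^-+\epsilon\xi)$. Here $F$ is the distribution function just before the jump, $B^+=B_{t_w,t}(w;\eta^+)$, and $B^-=B_{t_w,t'}(w';\eta^-)$. As a function of $\xi$, it changes sign only at $(B^+-B^-)/(2\epsilon)$.

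In both cases, $f$ is regular in the fields. We integrate $|f|$ over a variable $v$ with a bounded continuous density $\rho$, and $f$ has a single zero $v_0$ that is a regular function of the fields. Up to an overall sign, the first derivative of the integral is $\int\operatorname{sgn}(v-v_0)\,\partial f\,\rho\,dv$, and the second is

$$\int\operatorname{sgn}(v-v_0)\,\partial^2f\,\rho\,dv-2\rho(v_0)\,\partial f(v_0)\,\partial v_0 .$$

Both are bounded, which proves the claim.

*Existence and uniqueness.* Let $\eta,\tilde\eta$ be independent Gaussian step fields on a mesh containing $t_w$, with covariances $g^2C$ and $g^2\tilde C$ at the mesh points. The Gaussian interpolation formula, which goes back to Slepian [17], reads

$$\langle\Gamma(\eta)\rangle-\langle\Gamma(\tilde\eta)\rangle=\frac{g^2}2\sum_{j,k}(C_{jk}-\tilde C_{jk})\int_0^1\big\langle\partial_j\partial_k\Gamma(\sqrt\lambda\,\eta+\sqrt{1-\lambda}\,\tilde\eta)\big\rangle\,d\lambda. \tag{A1}$$

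The indices run over the steps of the common field before $t_w$ and of the two fields afterwards. By regularity, $|\partial_j\partial_k\Gamma|$ is at most $K$ times the product of the two step lengths. We refine the mesh and average over $s$. Writing $|\cdot|_t$ for the supremum over all entries with times up to $t$, we obtain

$$|\mathcal TC-\mathcal T\tilde C|_t\le K\int_0^t|C-\tilde C|_u\,du. \tag{A2}$$

Thus $\mathcal T$ has a unique fixed point $C$, and iteration converges to it from any starting kernel. The equations are invariant under exchanging the copies and reversing $\xi$, so uniqueness gives the symmetries in Proposition 1.

*Positivity and monotonicity.* Consider the kernels whose two diagonal blocks equal $C^{++}$. This class is preserved by $\mathcal T$. Within it, (A1) involves only mixed derivatives in $\eta^+$ and $\eta^-$ after $t_w$. These are nonnegative, because each output increases with its own field. Hence $\mathcal T$ preserves the pointwise order of the off-diagonal blocks.

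Start the iteration from the kernel $C_0$ with all four blocks equal to $C^{++}$, so that $\eta^+=\eta^-$. Given $s$, $z$ and the field, the two outputs are $U(\xi)$ and $W(-\xi)$, with $U$ and $W$ increasing. Since

$$\langle U(\xi)W(-\xi)\rangle_\xi\le\langle U(\xi)W(\xi)\rangle_\xi,$$

we have $\mathcal TC_0\le C_0$. Iterating gives $C\le C_0$, that is, $Q\ge0$.

If $t_w=0$, the initial values are standard Gaussians with correlation $1-2\epsilon^2$. The closed equation for $C^{++}$ then does not involve $\epsilon$. By the interpolation formula applied to these two Gaussians, the off-diagonal block of $\mathcal T$ is nonincreasing in $\epsilon$. Iterating from $C_0$ shows the same for $C^{+-}$.

## Appendix B: The limit of large networks

We first show that the trajectories depend, to high accuracy, on only $o(N)$ products of $J$ with vectors. We then apply Gaussian conditioning, in the manner of Bolthausen [18]. Here $|\cdot|$ is the Euclidean norm.

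Since $\langle s^2\rangle<\infty$, there is a deterministic sequence $\kappa_N\to0$ such that, with probability tending to one,

$$\|J\|\le3,\qquad |z|,|\xi|\le2\sqrt N,\qquad \sum_is_i^2\le KN,\qquad \max_is_i\le\kappa_N\sqrt N .$$

On this event $|x^\pm|,|\dot x^\pm|\le K\sqrt N$, so $C_N\in\mathcal C$ if $K_1$ is large enough.

*Few products suffice.* We have $|\tanh|\le1$ in the strip $|\operatorname{Im}x|\le\pi/4$. On the complex polydisc of radius $1/2$ about a real point of norm $O(\sqrt N)$, each coordinate of the vector field (1) is therefore $O(\sqrt N)$. The solution through that point is holomorphic and stays in the polydisc for complex times of modulus at most $2\tau$, where $\tau=c/\sqrt N$.

By Cauchy's estimates, its Taylor polynomial of order $p$ has error at most $2^{-p}$ per coordinate over a step of length at most $\tau$. The coefficients are found recursively, using one product with $J$ each.

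The real vector field has Lipschitz constant $\Lambda_N=1+3g+\kappa_N\sqrt N$. Over $O(\sqrt N)$ steps, with the jump placed at a grid point, this Taylor scheme accumulates an error at most $KN2^{-p}e^{\Lambda_NT}$. The error is below $1$ for some $p=O(\Lambda_N+\log N)=o(\sqrt N)$.

The scheme thus uses a deterministic number $n=o(N)$ of products for both copies. The first vector multiplied in each step is $\phi$ of the current approximation. Every $\phi(x^\pm(t))$ therefore lies within distance $O(1)$ of the span of the vectors used.

*Conditioning.* The scheme is defined for every $J$. Orthonormalize its vectors in order of use to obtain the columns $e_1,\dots,e_n$ of a matrix $E$, adding an arbitrary new direction whenever a vector is dependent on the earlier ones. Each $e_j$ is determined by $(s,z,\xi)$ and $Je_1,\dots,Je_{j-1}$. Given these, $J$ is still Gaussian on the orthogonal complement of $e_1,\dots,e_{j-1}$, with its original law.

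Consequently $Z=\sqrt N JE$ has independent standard Gaussian entries and is independent of $(s,z,\xi)$. With $\vartheta^a(t)=gE^{\mathsf T}\phi(x^a(t))/\sqrt N$, we have $|\vartheta^a|\le g$ and

$$|gJ\phi(x^a(t))-Z\vartheta^a(t)|=O(1),\qquad \vartheta^a(t)\cdot\vartheta^{a'}(t')=g^2C_N^{aa'}(t,t')+o(1). \tag{B1}$$

*A uniform law of large numbers.* Fix a cutoff $S$ and a mesh of $k$ steps of length $O(1/k)$ that contains $t_w$. Let $\psi(s,z,\xi;\eta)$ be the value of

$$\mathbf 1\{s\le S\}\,\phi(x^a(t))\phi(x^{a'}(t'))$$

for a unit driven by step fields with values $\eta\in\mathbb R^{2k}$. It is bounded, and Lipschitz in $\eta$ uniformly in the other arguments.

For a deterministic $n\times2k$ matrix $\Theta$ with columns of norm at most $g$, the quantity

$$\frac1N\sum_i\psi\big(s_i,z_i,\xi_i;(Z\Theta)_i\big)$$

is an average of independent bounded terms. By Hoeffding's inequality, it deviates from its mean by any fixed amount with probability at most $2e^{-cN}$. On the event $\|Z\|\le2\sqrt N$, whose probability tends to one, it is Lipschitz in $\Theta$ uniformly in $N$, as is its mean. A net of size $e^{O(n)}=e^{o(N)}$ therefore makes the convergence uniform in $\Theta$.

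We may thus insert the random matrix whose columns are the $\vartheta^\pm$ at the mesh points. The mean is a continuous function of the Gram matrix of $\Theta$, which is given by (B1). Replacing the true inputs with step fields costs $O(1/k)$ at fixed $S$, both in the network and in $\mathcal TC_N$. The cutoff costs at most $\bar P(S)+o(1)$ in each.

Sending $N$, then $k$, then $S$ to infinity gives $C_N-\mathcal TC_N\to0$ in probability at each pair of times. The convergence is uniform because both kernels lie in $\mathcal C$. By (A2),

$$|C_N-C|_t\le o(1)+K\int_0^t|C_N-C|_u\,du,$$

and Gronwall's inequality completes the proof of Proposition 1. ∎

## References

[1] E. N. Lorenz, Tellus **21**, 289 (1969).

[2] T. N. Palmer, A. Döring and G. Seregin, Nonlinearity **27**, R123 (2014).

[3] D. Bandak, A. A. Mailybaev, G. L. Eyink and N. Goldenfeld, Phys. Rev. Lett. **132**, 104002 (2024).

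[4] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[5] J. Schuecker, S. Goedeke and M. Helias, Phys. Rev. X **8**, 041029 (2018).

[6] C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).

[7] C. Keup, T. Kühn, D. Dahmen and M. Helias, Phys. Rev. X **11**, 021064 (2021).

[8] J. Bauer, C. Keup, J. Kadmon and M. Helias, arXiv:2606.04426.

[9] M. Stern, N. Istrate and L. Mazzucato, arXiv:2110.09165; eLife **12**, e86552 (2023).

[10] M. Stern, H. Sompolinsky and L. F. Abbott, Phys. Rev. E **90**, 062710 (2014).

[11] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).

[12] A. A. Mailybaev and A. Raibekas, Arnold Math. J. **9**, 339 (2023).

[13] M. Zenari, L. Taffarello, L. Mazzucato, A. Maritan and S. Suweis, arXiv:2603.04149.

[14] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

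[15] J. Touboul, arXiv:2610.38893.

[16] M. Celentano, C. Cheng and A. Montanari, arXiv:2112.07572.

[17] D. Slepian, Bell Syst. Tech. J. **41**, 463 (1962).

[18] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
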